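# Finite-Length Bounds on the Communication Needed for Secret Key Generation in the Hypergraphical Source Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a hypergraphical source, Mukherjee, Chan, Kashyap and Zhou bounded the communication rate $R_{\rm SK}$ needed to achieve secret key (SK) capacity by a linear program, and Chan later showed that their bound is tight. We prove a non-asymptotic form of both results. For arbitrary independent finite-valued hyperedge variables, the least error for a given key length and communication budget is essentially the probability that the program is infeasible when entropies are replaced by self-informations. For a fixed hypergraph, our two bounds match up to logarithmic shifts in the lengths and a polynomially small error term. We then take $n$ i.i.d. observations, a fixed error, and a key that is $\Delta_n$ bits shorter than the longest possible, where $\Delta_n=o(\sqrt n)$ is at least a suitable multiple of $\log n$. Under a nondegeneracy condition, the minimum communication is $nR_{\rm SK}+(\sigma+o(1))\sqrt{n\ln(n/\Delta_n^2)}$ for an explicit $\sigma\ge0$. The constant $\sigma$ can be positive with only three terminals, so the second-order term can have order $\sqrt{n\log n}$. When $\sigma=0$, we determine the coefficient of $\sqrt n$.

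## I. Introduction

In the source model of Csiszár and Narayan [1], several terminals hold correlated observations and use a public channel to agree on a secret key (SK). The eavesdropper hears the channel and has no other information. The largest key rate is the SK capacity $C$, and the least communication rate that attains it is the communication complexity $R_{\rm SK}$. We study hypergraphical sources, in which the observations consist of independent random variables, each shared by a subset of the terminals.

Mukherjee, Chan, Kashyap and Zhou [2, Theorem 1] proved that $R_{\rm SK}$ is at most the value of a linear program that removes fractions of hyperedges, and conjectured equality. The tradeoff between key rate and total communication rate was found for graphs in [3]. Chan [4] found it for all hypergraphs, also with helpers, and thereby proved the conjecture. These results concern rates at vanishing error. They determine the number of bits exchanged only to within $o(n)$.

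In this paper we show that the same program governs the problem at finite length. Replace the entropy of each hyperedge by its self-information, and let $\pi(k,c)$ be the probability that the resulting random program cannot provide $k$ key bits with $c$ bits of communication. Theorems 1 and 4 bound the optimal error from above and below by $\pi$, with $k$ and $c$ shifted by $O(\gamma+\log(k+c+1))$ and an additive term $O(2^{-\gamma})$. Here $\gamma>0$ is arbitrary, and the constants depend only on the numbers of terminals and hyperedges. The upper bound uses two rounds and no private randomness. The lower bound allows private randomness and any number of rounds. Both allow helpers.

Our main application, Theorem 7, is the second-order term of the communication complexity. Consider an i.i.d. source with $C>0$ and no uniform hyperedge variable (a weaker condition suffices), and fix the error. A key shorter than the maximum by a sufficiently large constant times $\log n$ costs

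$$nR_{\rm SK}+(\sigma+o(1))\sqrt{n\ln n}$$

bits. Without helpers, $\sigma=0$ for graphs, while Example 1 gives a hypergraph with $\sigma>0$. The factor $\sqrt{\ln n}$ appears because a nearly maximal key uses up almost all of the permitted error. The communication budget must then cover even quite unlikely realizations of the source.

Earlier finite-length results treat different settings. With unlimited communication, Hayashi, Tyagi and Watanabe [5] found the second-order key length for two terminals, and Tyagi and Watanabe gave a multiterminal converse [6] and a universal protocol [7]. With limited communication, strong converses are known for two terminals [8] and for an omniscient helper [9]. Linear schemes for perfect keys appear in [10]–[13], and Courtade and Halford [12] minimize the number of linear transmissions. We know of no earlier matching single-shot or second-order bounds for general hypergraphical sources with a communication budget and unrestricted protocols. The techniques that we borrow are credited where they are used.

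Section II gives the definitions. Sections III and IV prove the upper and lower bounds. Section V derives and evaluates the second-order term, and Section VI concludes.

## II. Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. We put $t^+=\max\{t,0\}$, and $v(S)=\sum_{j\in S}v_j$ for a vector $v$. Norms are Euclidean.

Let $\mathcal M=\{1,\dots,m\}$ be the set of terminals and $\mathcal E$ a family of $p\ge1$ nonempty subsets of $\mathcal M$. Each $e\in\mathcal E$ carries a finite-valued, nonconstant random variable $\xi_e$ with distribution $P_e$, and these variables are independent. Terminal $i$ observes $X_i=(\xi_e:e\ni i)$. Put

$$h_e=-\log P_e(\xi_e),\qquad w_e=\mathbb E\,h_e>0,\qquad V_e=\operatorname{Var}h_e .$$

Thus $V_e=0$ exactly when $\xi_e$ is uniform on its support. A set $\mathcal A\subseteq\mathcal M$ with $|\mathcal A|\ge2$ and $1\in\mathcal A$ must obtain the key, and the other terminals are helpers. The model of [2] has $\mathcal A=\mathcal M$.

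Each terminal $i$ may use a finite-valued private random variable $U_i$, independent of all the others and of the source. The communication is a finite sequence $\mathsf F=(F_1,F_2,\dots)$. The message $F_j$ is sent by a prescribed terminal $i_j$ and is a function of $(X_{i_j},U_{i_j},F_{<j})$. Messages may be empty. As in [2], the *cost* is $\log|\mathcal F|$, where $\mathcal F$ is the support of $\mathsf F$. Finally, each $i\in\mathcal A$ computes $K_i\in\{0,1\}^\ell$ from $(X_i,U_i,\mathsf F)$.

**Definition 1.** The *error* is the total variation distance between the law of $((K_i)_{i\in\mathcal A},\mathsf F)$ and the *ideal law*, which is that of $((K,\dots,K),\mathsf F)$ with $K$ uniform on $\{0,1\}^\ell$ and independent of $\mathsf F$. An *$(\ell,c,\varepsilon)$-protocol* has key length $\ell$, cost at most $c$ and error at most $\varepsilon$.

Truncating the keys does not increase the error.

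We next describe the linear program. Let $\mathcal B$ consist of the nonempty sets $B\subseteq\mathcal M$ that do not contain $\mathcal A$, and let $\mathcal E[B]=\{e\in\mathcal E:e\subseteq B\}$. For $u\in\mathbb R_+^{\mathcal E}$, call $(x,r)\in\mathbb R^{\mathcal E}\times\mathbb R^{\mathcal M}$ *$u$-feasible* if

$$0\le x\le u,\qquad r(B)\ge x(\mathcal E[B])\quad\text{for all }B\in\mathcal B. \tag{1}$$

All singletons lie in $\mathcal B$, so (1) implies $r\ge0$. Let $\mathcal R(u)$ be the set of pairs $(k,c)$, with $c=\infty$ allowed, for which some $u$-feasible pair satisfies

$$x(\mathcal E)-r(\mathcal M)\ge k,\qquad r(\mathcal M)\le c. \tag{2}$$

The triples $(u,k,c)$ with $c$ finite and $(k,c)\in\mathcal R(u)$ form a polyhedral cone, since they are the projection of one. This cone is preserved by increasing $u$ or $c$ and by decreasing $k$. Separating its defining inequalities according to whether they involve $c$, we get

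$$(k,c)\in\mathcal R(u)\iff k\le C(u)\ \text{ and }\ c\ge\rho(u,k). \tag{3}$$

Here $C(u)$ is a minimum of finitely many linear forms with nonnegative coefficients, and $\rho(u,k)$ is a maximum of finitely many linear forms. We use these expressions to define $C$ and $\rho$ for all real arguments. Put

$$C=C(w),\qquad R_{\rm SK}=\rho(w,C).$$

The number $C$ is the SK capacity [1]. For $\mathcal A=\mathcal M$, the number $\rho(w,C)$ is the upper bound of [2, Theorem 1]. It equals the communication complexity for every $\mathcal A$ by [4, Corollary 2]. This justifies the notation, although our proofs do not use it.

**Definition 2.** The *outage probability* of the source is

$$\pi(k,c)=\Pr[(k,c)\notin\mathcal R(h)],\qquad h=(h_e)_{e\in\mathcal E}.$$

It is nondecreasing in $k$ and nonincreasing in $c$.

For $n$ i.i.d. observations, we apply these definitions to the variables $\xi_e^n$. Then $h$ is a sum of $n$ i.i.d. bounded vectors, while $w$, $V_e$, $C$ and $R_{\rm SK}$ still refer to one observation.

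**Definition 3.** Fix $\varepsilon\in(0,1)$. For $n$ i.i.d. observations, $\ell_n^*$ is the largest key length attainable with error at most $\varepsilon$. For $\ell\le\ell_n^*$, $c_n^*(\ell)$ is the least $c$ for which an $(\ell,c,\varepsilon)$-protocol exists.

## III. Upper Bound on the Communication

The scheme of [2] fixes in advance how much of each hyperedge to keep. Our terminals first announce the approximate self-informations, and then solve the program for the announced weights. Let $\nu_0$ be the largest number of values taken by any one $h_e$.

**Theorem 1.** *Let $k,c\in[0,\infty)$ and $\gamma>0$. Put $\nu=\min\{k+c+1,\nu_0\}$ and*

$$s=p(\gamma+\log\nu+2)+m(\log m+2).$$

*For every integer $0\le\ell\le k-s$ there is an $(\ell,\;c+s,\;\pi(k,c)+p2^{-\gamma})$-protocol. It uses two rounds of simultaneous messages and no private randomness.*

We need two lemmas. The first is the familiar linear scheme for perfect omniscience and secrecy [10]–[12], with explicit constants.

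**Lemma 2.** *Let $x\ge0$ be an integer vector, and suppose that $r(B)\ge x(\mathcal E[B])$ for all $B\in\mathcal B$. Let the hyperedges carry independent uniform strings $Y_e\in\mathbb F_2^{x_e}$, and put $d=r(\mathcal M)+m(\log m+2)$. Then one round of at most $d$ bits yields, with error zero, a key of any integer length $0\le\ell\le x(\mathcal E)-d$.*

*Proof.* Let $d_i=\lceil r_i+\log 2m\rceil$, so that $\sum_i d_i\le d$. Independently for each $i$, choose a uniformly random linear map from the strings seen by $i$ to $\mathbb F_2^{d_i}$.

For a nonzero vector $y=(y_e)$, let $B_y$ be the union of the hyperedges with $y_e\ne0$. The probability that all the maps send $y$ to zero is $2^{-\sum_{i\in B_y}d_i}$. At most $2^{x(\mathcal E[B])}$ vectors have $B_y=B$. So the expected number of nonzero $y$ with $B_y\in\mathcal B$ that are sent to zero is at most

$$\sum_{B\ne\emptyset}(2m)^{-|B|}=\Big(1+\frac1{2m}\Big)^m-1<1 .$$

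Fix maps for which there is no such $y$, and let every terminal send the value of its map.

Suppose two different source values give a terminal $i\in\mathcal A$ the same observation and the same communication. Their difference $y$ is sent to zero and has $i\notin B_y$, which we have excluded. Hence every terminal in $\mathcal A$ recovers all the strings. The communication has rank at most $d$, so there are $\ell$ linear forms that are linearly independent modulo the transmitted ones. Their values are uniform and independent of the communication, and serve as the key. ∎

The second lemma is a standard combination of spectrum slicing and randomness extraction [14]. Slicing was applied to SK agreement in [5], and the protocol of [7] likewise begins by announcing types.

**Lemma 3.** *Let $T_e=\lfloor\min\{h_e,k+c\}\rfloor$, $t=\lceil\gamma+\log\nu\rceil$ and $N_e=(T_e-t)^+$. There is a function $Y_e$ of $\xi_e$, with values in $\{0,1\}^{N_e}$, such that $(T_e,Y_e)$ is within total variation distance $2^{-\gamma-1}$ of $(T_e,\hat Y_e)$, where $\hat Y_e$ is uniform on $\{0,1\}^{N_e}$ given $T_e$.*

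*Proof.* The variable $T_e$ takes at most $\nu$ values $j$. For $j\le t$, let $Y_e$ be empty. For $j>t$, each value of $\xi_e$ with $T_e=j$ has probability at most $2^{-j}$. Place these values one at a time into the currently lightest of $2^{j-t}$ bins, and let $Y_e$ be the bin index. The final bin masses differ by at most $2^{-j}$, so their absolute deviations from their mean sum to at most $2^{-t}$. The total variation distance is therefore at most $\frac12\nu2^{-t}\le2^{-\gamma-1}$. ∎

*Proof of Theorem 1.* In the first round, one terminal of each hyperedge $e$ announces $T_e$. Call the value of $T=(T_e)$ *good* if there is an $N$-feasible pair $(x',r)$, with $x'$ integer, such that

$$r(\mathcal M)\le c,\qquad x'(\mathcal E)-r(\mathcal M)\ge\ell+m(\log m+2).$$

Fix such a pair for each good value. If $T$ is good, the terminals apply Lemma 2 to the first $x'_e$ bits of each $Y_e$. Otherwise they stop and output zeros. There are at most $\nu^p2^{c+m(\log m+2)}\le2^{c+s}$ transcripts.

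We claim that $T$ is good whenever $(k,c)\in\mathcal R(h)$. Take an $h$-feasible pair $(x,r)$ satisfying (2), and scale it down until $x(\mathcal E)-r(\mathcal M)=k$. Then $x_e\le\min\{h_e,k+c\}$. The integers $x'_e=(\lfloor x_e\rfloor-t)^+$ satisfy

$$x_e-(\gamma+\log\nu+2)\le x'_e\le\min\{x_e,N_e\}.$$

Since $\ell\le k-s$, the pair $(x',r)$ shows that $T$ is good.

The keys and the transcript are functions of $(T_e,Y_e)_{e\in\mathcal E}$. If these independent pairs were replaced by independent pairs $(T_e,\hat Y_e)$, the error would be at most $\Pr[T\text{ is not good}]\le\pi(k,c)$. By Lemma 3, undoing the replacement moves each of the two laws in Definition 1 by at most $p2^{-\gamma-1}$. ∎

Theorem 1 contains the bound of [2]. Indeed, for $0<\delta<C$, scaling gives $(C-\delta,R_{\rm SK})\in\mathcal R((1-\delta/C)w)$. Take $k=n(C-\delta)$, $c=nR_{\rm SK}$ and $\gamma=\delta n$. By Hoeffding's inequality the error is exponentially small, which also implies the mutual-information secrecy required in [2]. Now let $\delta\to0$.

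## IV. Lower Bound on the Communication

We now show that further interaction and randomization bring almost no gain.

**Theorem 4.** *For every $\gamma>0$, every $(\ell,c,\varepsilon)$-protocol, with $c=\infty$ allowed, satisfies*

$$\varepsilon\ge\pi\big(\ell-(m+1)\gamma,\;c+(m+1)\gamma\big)-2^{p+m+1-\gamma}.$$

Chan's converse [4], which builds on [1], compares communication rates with mutual informations between the source and an auxiliary variable. We make a comparison of this kind for individual realizations. It turns almost every successful run of a protocol into an $h$-feasible pair.

Fix a protocol. Regard $U_i$ as the variable of a new hyperedge $o_i$ whose only vertex is $i$. Let $\bar{\mathcal E}$ be the enlarged family of $p+m$ hyperedges, in a fixed order, and let $\xi=(\xi_e)_{e\in\bar{\mathcal E}}$. Then $\mathsf L=(K_1,\mathsf F)$ is a function of $\xi$. Define

$$q_e(z_e\mid z_{<e},l)=\Pr[\xi_e=z_e\mid\xi_{<e}=z_{<e},\mathsf L=l],$$

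$$Q_j(f_j\mid f_{<j})=\Pr[F_j=f_j\mid F_{<j}=f_{<j}],$$

using arbitrary distributions when the conditioning event has probability zero. Introduce the random variables

$$\imath_e=\log\frac{q_e(\xi_e\mid\xi_{<e},\mathsf L)}{P_e(\xi_e)},\qquad \jmath_i=-\sum_{j:\,i_j=i}\log Q_j(F_j\mid F_{<j}).$$

We have $\imath_e\le h_e$ for $e\in\mathcal E$, and $\jmath_i\ge0$. By the chain rule and the independence of the hyperedges,

$$\imath(\bar{\mathcal E})=-\log P_{\mathsf L}(\mathsf L),\qquad \jmath(\mathcal M)=-\log P_{\mathsf F}(\mathsf F). \tag{4}$$

Let $\Omega$ be the event that all the keys $K_i$, $i\in\mathcal A$, agree.

**Lemma 5.** *If $B\in\mathcal B$ and $S\subseteq\bar{\mathcal E}[B]$, then*

$$\mathbb E\big[\mathbf 1_\Omega\,2^{\imath(S)-\jmath(B)}\big]\le1 .$$

*Proof.* Choose $v\in\mathcal A\setminus B$, and write $S^c=\bar{\mathcal E}\setminus S$. A value $z_{S^c}$ of $\xi_{S^c}$ determines the observation and private randomness of every terminal outside $B$. Call $l=(\kappa,f)$ *compatible* with $z_{S^c}$ if the following hold:

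- whenever $i_j\notin B$, the message $f_j$ is the one prescribed by $z_{S^c}$ and $f_{<j}$;
- $\kappa$ is the output of $v$ prescribed by $z_{S^c}$ and $f$.

On $\Omega$, the value of $\mathsf L$ is compatible with $\xi_{S^c}$. In the expectation, the probabilities $P_e(z_e)$ for $e\in S$ cancel the denominators of $2^{\imath(S)}$. The expectation is therefore at most

$$\sum_{z_{S^c}}\Pr[\xi_{S^c}=z_{S^c}]\sum_{l\text{ compatible}}\ \prod_{j:\,i_j\in B}Q_j(f_j\mid f_{<j})\ \sum_{z_S}\prod_{e\in S}q_e(z_e\mid z_{<e},l).$$

The innermost sum is $1$, as we see by summing out the variables $z_e$, $e\in S$, from last to first.

The sum over $l$ is then also $1$. Indeed, $\kappa$ is determined by $f$, and we can sum out the messages from last to first. A message sent from outside $B$ has exactly one compatible value, and a message sent from $B$ is summed against a probability distribution. The outer sum is $1$ as well. ∎

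*Proof of Theorem 4.* For nonempty $S\subseteq\bar{\mathcal E}$, let $B_S$ be the union of its hyperedges. If $B_S\in\mathcal B$, Lemma 5 and Markov's inequality give

$$\Pr\big[\Omega\cap\{\imath(S)>\jmath(B_S)+\gamma\}\big]\le2^{-\gamma}. \tag{5}$$

There are at most $2^c$ transcripts, so (4) gives

$$\Pr[\jmath(\mathcal M)>c+\gamma]\le2^{-\gamma}. \tag{6}$$

We next express secrecy as a bound on a likelihood, as is done in [8], [14]. For each transcript $f$, at most $2^{\ell-\gamma}$ keys $\kappa$ have $P_{K_1|\mathsf F}(\kappa\mid f)>2^{\gamma-\ell}$. Hence the event

$$\Omega'=\Omega\cap\{-\log P_{K_1|\mathsf F}(K_1\mid\mathsf F)\ge\ell-\gamma\},$$

viewed as a set of keys and transcripts, has probability at least $1-2^{-\gamma}$ under the ideal law. Its actual probability is at least $1-\varepsilon-2^{-\gamma}$.

Remove from $\Omega'$ the events in (5) and (6). What remains has probability at least $1-\varepsilon-2^{p+m+1-\gamma}$. Fix an outcome in it.

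Given $B\in\mathcal B$, let $S=\{e\in\bar{\mathcal E}[B]:\imath_e>0\}$. If $S$ is nonempty, then $B_S\subseteq B$ belongs to $\mathcal B$. Since $\jmath\ge0$, we obtain

$$\sum_{e\in\bar{\mathcal E}[B]}\imath_e^+\le\jmath(B)+\gamma, \tag{7}$$

and this also holds if $S$ is empty. Now set

$$x_e=\imath_e^+\quad(e\in\mathcal E),\qquad r_i=\jmath_i+\gamma-\imath_{o_i}^+\quad(i\in\mathcal M).$$

Then $0\le x\le h$, and (7) shows that $(x,r)$ is $h$-feasible. Also $r(\mathcal M)\le c+(m+1)\gamma$. By (4),

$$x(\mathcal E)-r(\mathcal M)\ge\imath(\bar{\mathcal E})-\jmath(\mathcal M)-m\gamma=-\log P_{K_1|\mathsf F}(K_1\mid\mathsf F)-m\gamma\ge\ell-(m+1)\gamma .$$

Thus $(\ell-(m+1)\gamma,\;c+(m+1)\gamma)\in\mathcal R(h)$ for every such outcome. ∎

The two theorems immediately sharpen the converse of [4].

**Corollary 6.** *Consider $n$ i.i.d. observations.*

*(i) If $(k,c)\notin\mathcal R(w)$, there is $\eta>0$ such that, for large $n$, every protocol with key length at least $nk$ and cost at most $nc$ has error at least $1-2^{-\eta n}$.*

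*(ii) Suppose that $C>0$ and every $\xi_e$ is uniform, and fix $\varepsilon\in(0,1)$. Then $\ell_n^*=nC+O(1)$, and $c_n^*(\ell_n^*-\Delta)=nR_{\rm SK}+O(1)$ for every sufficiently large fixed integer $\Delta$.*

*Proof.* (i) By (3) and continuity, some $\delta>0$ satisfies

$$(k-(m+1)\delta,\;c+(m+1)\delta)\notin\mathcal R(w+\delta\mathbf 1).$$

By Hoeffding's inequality, $h\le n(w+\delta\mathbf 1)$ except with exponentially small probability. Apply Theorem 4 with $\gamma=\delta n$.

(ii) Here $h=nw$, so $\nu=1$ and $\pi\in\{0,1\}$. Choose a constant $\gamma$ with $p2^{-\gamma}\le\varepsilon$ and $2^{p+m+1-\gamma}<1-\varepsilon$. Theorem 1 gives every key length up to $nC-s$ at cost at most $nR_{\rm SK}+s$, where $s$ is a constant.

By Theorem 4, every $(\ell,c,\varepsilon)$-protocol has $(\ell-(m+1)\gamma,\;c+(m+1)\gamma)\in\mathcal R(nw)$. Hence $\ell\le nC+O(1)$. Since $\rho$ is Lipschitz, also $c\ge nR_{\rm SK}-O(1+|nC-\ell|)$. ∎

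## V. Second-Order Term of the Communication Complexity

Throughout this section, the terminals have $n$ i.i.d. observations and $\varepsilon\in(0,1)$ is fixed. Let $\mathcal E_+=\{e:V_e>0\}$. For $z\in\mathbb R^{\mathcal E_+}$, define $\tilde z\in\mathbb R^{\mathcal E}$ by $\tilde z_e=\sqrt{V_e}\,z_e$ on $\mathcal E_+$ and $\tilde z_e=0$ elsewhere. The sensitivity of the linear program is described by

$$\phi(z)=\lim_{t\downarrow0}\frac{C(w+t\tilde z)-C}{t},\qquad \psi(z,a)=\lim_{t\downarrow0}\frac{\rho(w+t\tilde z,\,C+ta)-R_{\rm SK}}{t}.$$

These limits retain exactly the linear forms in (3) that are active at $(w,C)$. Thus $\phi$ is concave, $\psi$ is convex, and both are piecewise linear, Lipschitz and positively homogeneous. Our results depend on $\psi(z,a)$ only where $\phi(z)\ge a$, and there it is determined by the regions $\mathcal R(u)$.

Call the source *regular* if $\phi(\mathbf 1)>0$. This says that capacity increases when all the nonuniform hyperedges gain weight. By the monotonicity and homogeneity of $C(\cdot)$, regularity implies $C>0$, and it holds whenever $C>0$ and $\mathcal E_+=\mathcal E$.

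Let $G$ be a standard Gaussian vector in $\mathbb R^{\mathcal E_+}$, and put

$$\Phi(a,b)=\Pr[\phi(G)\ge a,\ \psi(G,a)\le b],\qquad\Theta(a)=\Phi(a,\infty).$$

For a regular source, Lemma 9(a) below gives a unique $a_\varepsilon$ with $\Theta(a_\varepsilon)=1-\varepsilon$. Define

$$\sigma=\max\{\psi(z,0):\|z\|\le1,\ \phi(z)\ge0\},\qquad \beta=\sup\{\psi(z,a_\varepsilon):\phi(z)\ge a_\varepsilon\}.$$

The constant $\sigma\ge0$ is the fastest rate at which a fluctuation of the source can raise the communication cost without lowering the capacity.

**Theorem 7.** *For a regular source, $\ell_n^*=nC+a_\varepsilon\sqrt n+O(\log n)$. There is a constant $D$, depending only on $m$ and $p$, such that (i) and (ii) hold for all integers $\Delta_n$ with $D\log n\le\Delta_n=o(\sqrt n)$.*

*(i) If $\sigma>0$, then*

$$c_n^*(\ell_n^*-\Delta_n)=nR_{\rm SK}+(\sigma+o(1))\sqrt{n\ln(n/\Delta_n^2)} .$$

*(ii) If $\sigma=0$, then $\beta$ is finite and*

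$$c_n^*(\ell_n^*-\Delta_n)=nR_{\rm SK}+\beta\sqrt n+o(\sqrt n).$$

*(iii) For key lengths $\ell_n=nC+a\sqrt n+o(\sqrt n)$ with $a<a_\varepsilon$,*

$$c_n^*(\ell_n)=nR_{\rm SK}+b(a)\sqrt n+o(\sqrt n),\qquad b(a)=\inf\{b:\Phi(a,b)\ge1-\varepsilon\}.$$

To prove the theorem, write $h=nw+\sqrt n\,\tilde Z_n$. Then $\sqrt n Z_n$ is a sum of $n$ i.i.d. bounded vectors in $\mathbb R^{\mathcal E_+}$, each with mean zero and identity covariance. Define

$$\Phi_n(a,b)=\Pr[\phi(Z_n)\ge a,\ \psi(Z_n,a)\le b],$$

$$\Gamma_n(a,b)=\Pr[\phi(Z_n)\ge a,\ \psi(Z_n,a)>b].$$

The multivariate Berry–Esseen theorem [16] states that $\Pr[Z_n\in O]=\Pr[G\in O]+O(n^{-1/2})$, uniformly over convex Borel sets $O$. Hence

$$\sup_{a,b}|\Phi_n(a,b)-\Phi(a,b)|=O(n^{-1/2}). \tag{8}$$

The next lemma translates Theorems 1 and 4 into this notation. Put $\Lambda=2^{p+m+2}$ and $\lambda_n=\Lambda(\log n)/\sqrt n$.

**Lemma 8.** *Fix a regular source and $a_0>0$. For all large $n$, the following hold whenever $|a|\le a_0$, $\ell=nC+a\sqrt n$ is an integer, and $b\in\mathbb R\cup\{\infty\}$.*

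*(a) If $\Phi_n(a+\lambda_n,b-\lambda_n)\ge1-\varepsilon+\Lambda/n$, there is an $(\ell,\;nR_{\rm SK}+b\sqrt n,\;\varepsilon)$-protocol.*

*(b) If there is such a protocol, then $\Phi_n(a-\lambda_n,b+\lambda_n)\ge1-\varepsilon-\Lambda/n$.*

*Proof.* In a fixed neighborhood of $(w,C)$, the functions in (3) are determined by the forms active at $(w,C)$. By Hoeffding's inequality, with probability at least $1-1/n$ this neighborhood contains $(h/n,\,C+a'/\sqrt n)$ for all $|a'|\le a_0+1$. So (3) and homogeneity give

$$\big|1-\pi(nC+a'\sqrt n,\;nR_{\rm SK}+b'\sqrt n)-\Phi_n(a',b')\big|\le1/n \tag{9}$$

for these $a'$ and all $b'$. Part (b) follows from Theorem 4 with $\gamma=\log n$, the monotonicity of $\pi$, and (9).

For (a), take $k=\ell+\Lambda\log n$ and $c=nR_{\rm SK}+b\sqrt n-\Lambda\log n$. By (9), $\pi(k,c)\le\varepsilon-(\Lambda-1)/n<1$, and in particular $c\ge0$. Since $k\ge0$, an $h$-feasible pair satisfying (2) has $r(\mathcal M)\le h(\mathcal E)$. We may therefore cap $c$ at the largest possible value of $h(\mathcal E)$, which is $O(n)$, without changing $\pi(k,c)$. Now apply Theorem 1 with $\gamma=\log n$. For large $n$ it has $s\le(2p+1)\log n\le\Lambda\log n$, and the error is at most $\pi(k,c)+p/n\le\varepsilon$. ∎

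We also need the following estimates, which are proved in the Appendix.

**Lemma 9.** *Let the source be regular, and fix $a_0>0$.*

*(a) There are constants $0<\theta_1\le\theta_2$ such that*

$$\theta_1(a'-a)\le\Theta(a)-\Theta(a')\le\theta_2(a'-a)\qquad(-a_0\le a\le a'\le a_0).$$

*(b) We have $\psi(z,a)\le\sigma\|z\|+O(1)$, uniformly over $|a|\le a_0$ and $\phi(z)\ge a$.*

*(c) If $\sigma>0$, $|a_n|\le a_0$, $b_n\to\infty$ and $b_n=o(\sqrt n)$, then*

$$\ln\Gamma_n(a_n,b_n)=-(1+o(1))\frac{b_n^2}{2\sigma^2}.$$

*Proof of Theorem 7.* We first locate $\ell_n^*$, using Lemma 8 with $b=\infty$, together with (8) and Lemma 9(a). For large $n$, an integer length $nC+a\sqrt n$ is attainable if $a_\varepsilon-a\in[2\lambda_n,3\lambda_n]$. It is not attainable if $a-a_\varepsilon\in[2\lambda_n,3\lambda_n]$. Since keys can be truncated,

$$|\ell_n^*-nC-a_\varepsilon\sqrt n|\le3\Lambda\log n. \tag{10}$$

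Take $D=8\Lambda$. Put $\delta_n=\Delta_n/\sqrt n\to0$, and write $\ell_n^*-\Delta_n=nC+a_n\sqrt n$. By (10), both numbers $a_n\pm\lambda_n$ lie in $[a_\varepsilon-\frac32\delta_n,\;a_\varepsilon-\frac12\delta_n]$. Also $n^{-1/2}=o(\delta_n)$. So (8) and Lemma 9(a) show that

$$\Phi_n(a_n\pm\lambda_n,\infty)-(1-\varepsilon)$$

lies between two positive constant multiples of $\delta_n$. Since $\Phi_n(a,b)=\Phi_n(a,\infty)-\Gamma_n(a,b)$, Lemma 8 yields constants $\theta,\theta'>0$ such that, for large $n$ and every $b$,

$$\Gamma_n(a_n+\lambda_n,b-\lambda_n)\le\theta\delta_n\ \Longrightarrow\ c_n^*(\ell_n^*-\Delta_n)\le nR_{\rm SK}+b\sqrt n, \tag{11}$$

$$\Gamma_n(a_n-\lambda_n,b+\lambda_n)>\theta'\delta_n\ \Longrightarrow\ c_n^*(\ell_n^*-\Delta_n)>nR_{\rm SK}+b\sqrt n. \tag{12}$$

(i) Fix $\tau>0$ and take $b=\tau\sqrt{2\ln(1/\delta_n)}=\tau\sqrt{\ln(n/\Delta_n^2)}$. By Lemma 9(c), the probabilities in (11) and (12) both equal $\delta_n^{\tau^2/\sigma^2+o(1)}$. For large $n$, (11) applies if $\tau>\sigma$, and (12) applies if $\tau<\sigma$.

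(ii) The set defining $\beta$ is nonempty by regularity, and $\beta<\infty$ by Lemma 9(b).

Let $b>\beta$. If $\phi(z)\ge a_n+\lambda_n$, then $z'=z+\frac{3\delta_n}{2\phi(\mathbf 1)}\mathbf 1$ satisfies $\phi(z')\ge a_\varepsilon$. Since $\psi$ is Lipschitz, $\psi(z,a_n+\lambda_n)\le\beta+O(\delta_n)$, uniformly in such $z$. The probability in (11) is therefore zero for large $n$.

Let $b<\beta$. Choose $z$ with $\phi(z)\ge a_\varepsilon$ and $\psi(z,a_\varepsilon)>b$. After moving $z$ slightly in the direction $\mathbf 1$, we find a closed ball of positive radius on which both inequalities are strict. For large $n$, the event in (12) occurs whenever $Z_n$ lies in this ball. By the central limit theorem its probability stays bounded away from zero, so (12) applies.

(iii) The number $b(a)$ is finite, because $\Phi(a,b)$ increases from $0$ to $\Theta(a)>1-\varepsilon$ as $b$ runs over $\mathbb R$. Clearly $\Phi(a,b)<1-\varepsilon$ for $b<b(a)$.

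We claim that $\Phi(a,b)>1-\varepsilon$ for $b>b(a)$. Choose $b_1\in(b(a),b)$, so that $\Phi(a,b_1)\ge1-\varepsilon$. The open convex set $O=\{z:\phi(z)>a\}$ has Gaussian measure $\Theta(a)$, and contains a point with $\psi(z,a)\le b_1$. If $\psi(\cdot,a)\le b$ throughout $O$, then $\Phi(a,b)=\Theta(a)$. Otherwise, by connectedness, $\{z\in O:b_1<\psi(z,a)<b\}$ is nonempty and open, so $\Phi(a,b)>\Phi(a,b_1)$. The claim holds in both cases.

Finally, let $a'_n\to a$, $b'_n\to b$ and $b^-<b<b^+$. From (8), the continuity of $\Theta$ and the Lipschitz property of $\psi$, we get

$$\Phi(a,b^-)\le\liminf_n\Phi_n(a'_n,b'_n)\le\limsup_n\Phi_n(a'_n,b'_n)\le\Phi(a,b^+).$$

By Lemma 8, for large $n$ the cost $nR_{\rm SK}+b\sqrt n$ suffices if $b>b(a)$ and does not suffice if $b<b(a)$. ∎

We now evaluate $\sigma$ for two classes of sources with $\mathcal A=\mathcal M$. For a partition $\mathcal P$ of $\mathcal M$ into at least two cells, let $|e|_{\mathcal P}$ be the number of cells that $e$ meets, and put

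$$I_{\mathcal P}(x)=\frac1{|\mathcal P|-1}\sum_{e}(|e|_{\mathcal P}-1)\,x_e .$$

Chan and Zheng [15] showed that, for a given $x\ge0$, the least $r(\mathcal M)$ allowed by (1) is $x(\mathcal E)-\min_{\mathcal P}I_{\mathcal P}(x)$. Hence $C(u)=\min_{\mathcal P}I_{\mathcal P}(u)$. Feasible pairs can be scaled down, and $r$ can be increased, so it also follows that

$$\rho(u,k)=\min\{x(\mathcal E)-k:\ 0\le x\le u,\ C(x)\ge k\}\qquad(0\le k\le C(u)). \tag{13}$$

Let $\mathcal S$ denote the partition into singletons.

**Theorem 10.** *Let the source be regular, with $\mathcal A=\mathcal M$.*

*(i) If every hyperedge has two vertices, then $\sigma=0$ and $\beta=(m-2)a_\varepsilon$.*

*(ii) Suppose that $s_e=|e|-1\ge1$ for all $e$, and that $\mathcal S$ is the only minimizer of $I_{\mathcal P}(w)$. Then*

$$\sigma^2=\sum_eV_e-\frac{\big(\sum_es_eV_e\big)^2}{\sum_es_e^2V_e}.$$

*For such sources, $\sigma>0$ if and only if two nonuniform hyperedges have different sizes.*

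*Proof.* (i) Adding the constraints (1) for the sets $\mathcal M\setminus\{i\}$ gives $(m-1)r(\mathcal M)\ge(m-2)x(\mathcal E)$. With (2), this yields $\rho(u,k)\ge(m-2)k$ for $0\le k\le C(u)$. The proof of [2, Theorem 3] shows that $\rho(u,C(u))=(m-2)C(u)$ for every weighted graph. By scaling, $\rho(u,k)=(m-2)k$ on the whole range. Hence $\psi(z,a)=(m-2)a$ whenever $\phi(z)\ge a$.

(ii) Let $s_0=\min_es_e$, and let $(u,k)$ be close to $(w,C)$ with $k\le C(u)$. Every $x$ allowed in (13) has $I_{\mathcal S}(x)\ge k$, so

$$s_0\big(u(\mathcal E)-x(\mathcal E)\big)\le\sum_es_e(u_e-x_e)\le\sum_es_eu_e-(m-1)k .$$

Equality holds throughout if we reduce one smallest hyperedge until $I_{\mathcal S}(x)=k$. This $x$ is still close to $w$, so it is nonnegative and $C(x)=I_{\mathcal S}(x)$. Therefore

$$\rho(u,k)=u(\mathcal E)-k-\frac1{s_0}\Big(\sum_es_eu_e-(m-1)k\Big).$$

Let $g=(\sqrt{V_e})_{e\in\mathcal E_+}$ and $y=(s_e\sqrt{V_e})_{e\in\mathcal E_+}$. Write $g=ty+g^\perp$ with $g^\perp$ orthogonal to $y$. Then $t=\sum_e s_eV_e/\sum_e s_e^2V_e\le1/s_0$. We have $\phi(z)=\langle y,z\rangle/(m-1)$, and when this is nonnegative,

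$$\psi(z,0)=\langle g^\perp,z\rangle-(1/s_0-t)\langle y,z\rangle\le\|g^\perp\|\,\|z\| .$$

Equality holds for nonnegative multiples of $g^\perp$. Thus $\sigma=\|g^\perp\|$, which is the stated formula. It vanishes exactly when $s_e$ is constant on $\mathcal E_+$. ∎

**Example 1.** Let $\mathcal A=\mathcal M=\{1,2,3\}$, with hyperedges $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. Let each carry a biased bit with $w_e=H$ and $V_e=V>0$. Then $I_{\mathcal S}(w)=5H/2$, and every other partition gives $3H$. Theorem 10(ii) and its proof give $R_{\rm SK}=3H/2$ and $\sigma^2=3V/7$. With $\Delta_n=\lceil D\log n\rceil$, the minimum communication is

$$\tfrac32nH+(1+o(1))\sqrt{\tfrac37Vn\ln n}.$$

Now delete the hyperedge $\{1,2,3\}$. The remaining triangle also has $R_{\rm SK}=3H/2$. By Theorem 10(i), a key $\Delta_n$ bits short of its own maximum costs

$$\tfrac32nH+\tfrac12\zeta_\varepsilon\sqrt{3Vn}+o(\sqrt n),$$

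where $\zeta_\varepsilon$ is the $\varepsilon$-quantile of the standard normal law. The two sources have the same communication complexity, but their second-order terms have different orders of growth.

## VI. Concluding Remarks

The linear program of [2], known from [4] to give the optimal rates, also describes optimal finite-length protocols up to logarithmic shifts once it is applied to self-informations. For i.i.d. sources this gives an exponential strong converse. For regular sources it also gives the second-order term of the communication complexity.

Two cases remain open. First, Theorem 7 does not determine the cost of keys within $D\log n$ bits of the maximum. When $\sigma>0$, truncation shows that they need at least $nR_{\rm SK}+(\sigma-o(1))\sqrt{n\ln n}$ bits, but we have no matching upper bound. Second, Theorems 1 and 4 apply to sources that are neither regular nor uniform on every hyperedge, but we have not derived their second-order expansion.

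## Appendix: Proof of Lemma 9

The function $\phi$ is a minimum of finitely many linear forms, each of which is at least $\phi(\mathbf 1)>0$ at $\mathbf 1$. Hence there is a constant $L$ such that

$$t\,\phi(\mathbf 1)\le\phi(z+t\mathbf 1)-\phi(z)\le Lt\qquad\text{for all }z\text{ and all }t\ge0. \tag{14}$$

(a) Write $G=G^\perp+W\mathbf 1$, where $G^\perp$ is orthogonal to $\mathbf 1$ and $W$ is a nondegenerate Gaussian scalar independent of $G^\perp$. Given $G^\perp$, the event $a\le\phi(G)<a'$ says that $W$ lies in a certain interval. By (14), its length is between $(a'-a)/L$ and $(a'-a)/\phi(\mathbf 1)$. The density of $W$ is bounded, which gives the upper bound.

On the event $\|G^\perp\|\le1$, which has positive probability, the interval lies in a fixed bounded set. The density of $W$ is bounded away from zero there, which gives the lower bound.

(b) Let $z'=z+(a_0/\phi(\mathbf 1))\mathbf 1$. By (14), $\phi(z')\ge0$, so homogeneity gives $\psi(z',0)\le\sigma\|z'\|$. The distance between $(z,a)$ and $(z',0)$ is bounded, and $\psi$ is Lipschitz.

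(c) We use the moderate deviation principle [17, Theorem 3.7.1]. For $b_n\to\infty$ with $b_n=o(\sqrt n)$, and every Borel set $O$, it states that all limit points of $b_n^{-2}\ln\Pr[Z_n/b_n\in O]$ lie between

$$-\tfrac12\inf_{z\in\operatorname{int}O}\|z\|^2\qquad\text{and}\qquad-\tfrac12\inf_{z\in\operatorname{cl}O}\|z\|^2 .$$

Fix $\eta\in(0,1)$. By (b), for large $n$ the event defining $\Gamma_n(a_n,b_n)$ implies $\|Z_n/b_n\|\ge(1-\eta)/\sigma$. Thus

$$\limsup_n b_n^{-2}\ln\Gamma_n(a_n,b_n)\le-\frac{(1-\eta)^2}{2\sigma^2}.$$

For the other direction, let $z^*$ attain the maximum defining $\sigma$. For small $t>0$, the point $z=(1+\eta)z^*/\sigma+t\mathbf 1$ satisfies

$$\phi(z)>0,\qquad\psi(z,0)>1,\qquad\|z\|\le(1+2\eta)/\sigma .$$

Choose an open ball $O$ around $z$ and $\eta'>0$ such that $\phi\ge\eta'$ and $\psi(\cdot,0)\ge1+\eta'$ on $O$. If $Z_n/b_n\in O$ and $n$ is large, then

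$$\phi(Z_n)\ge\eta'b_n\ge a_n,\qquad\psi(Z_n,a_n)\ge(1+\eta')b_n-O(1)>b_n .$$

Consequently

$$\liminf_n b_n^{-2}\ln\Gamma_n(a_n,b_n)\ge-\frac{(1+2\eta)^2}{2\sigma^2}.$$

Letting $\eta\to0$ completes the proof. ∎
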